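# Optimal Scaling for Gradient-Free Samplers That Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far pilot runs, adaptation or trained proposals can reduce the order $d$ cost of random-walk Metropolis in dimension $d$. Our targets are strongly log-concave, with known mode and bounded condition number, and only density evaluations are counted. We show that the least worst-case cost per draw of producing $N$ nearly independent draws, each to a fixed accuracy, is $d/(\log N)^2$, up to factors and an additive term that are polylogarithmic in $d$. For runs of polynomial length, no algorithm improves on order $d$. For Metropolis–Hastings algorithms whose proposal is trained on $\exp(d^a)$ evaluations, the best worst-case mean squared jump per coordinate is $d^{a-1+o(1)}$ if $a<1/2$, and is of order one if $a>1/2$.

*Key words and phrases:* Adaptive MCMC, log-concave sampling, optimal scaling, pilot run, query complexity, random-walk Metropolis.

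## 1. INTRODUCTION

Let $\pi\propto e^{-V}$ be a density on $\mathbf R^d$, and suppose that we can evaluate $V$ but not its derivatives. A Metropolis–Hastings algorithm proposes a move from $x$ to $y$ according to a kernel $Q$. If $Q$ has density $q$, the move is accepted with probability

$$\min\left\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\};$$

see Tierney (1998) for general kernels. Each iteration costs one evaluation of $V$. The choice $Q(x,\cdot)=N(x,\sigma^2I)$ gives the random-walk Metropolis (RWM) algorithm.

Roberts, Gelman and Gilks (1997) showed that optimally scaled RWM needs order $d$ iterations on targets with i.i.d. components. Roberts and Rosenthal (2001, Theorems 5 and 6) showed that unequal component scalings $C_i$ cost a further factor $b=E(C_i^2)/E(C_i)^2$, and recommended a preliminary estimate of the scalings in order to remove it.

Much more ambitious forms of learning are now in use. They include adaptive covariances [Haario, Saksman and Tamminen (2001)], surrogate densities [Conrad, Marzouk, Pillai and Smith (2016)], transport maps [Parno and Marzouk (2018)] and normalizing flows [Gabrié, Rotskoff and Vanden-Eijnden (2022)]. Learning can remove the factor $b$. We ask whether it can also remove the factor $d$.

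### 1.1 A Motivating Example

Suppose that $\pi$ is a centered normal distribution with unknown covariance. RWM needs order $d$ iterations per independent draw, even with the right proposal covariance. Yet $d(d+1)/2$ evaluations determine $V$, after which exact draws require no further evaluations. Over a long run, the cost per draw tends to zero.

Product targets are similar, since they can be learned one coordinate at a time. The usual test cases of scaling theory therefore cannot tell us whether order $d$ is a weakness of RWM or a feature of the sampling problem.

### 1.2 Two Measures of Efficiency

Fix $K>1$ and let $d\ge2$. Let $\mathcal V$ be the class of $C^2$ functions on $\mathbf R^d$ with

$$V(0)=0,\qquad \nabla V(0)=0,\qquad K^{-1}I\preceq\nabla^2V\preceq KI,\tag{1}$$

and let $\pi=\pi_V\propto e^{-V}$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

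A *sampler* is any randomized procedure, given by measurable rules, that evaluates $V$ at successively chosen points and returns $X_1,\dots,X_N$. Its memory and arithmetic are unrestricted. It is *$\varepsilon$-accurate* if

$$E\,\big\|\mathcal L(X_j\mid X_1,\dots,X_{j-1})-\pi_V\big\|_{\rm TV}\le\varepsilon\qquad\text{for all } j\le N,\ V\in\mathcal V.\tag{2}$$

Thus each output must be nearly a fresh draw, as in a well thinned MCMC run. Our first measure is

$$\mathrm{cost}_d(N,\varepsilon)=\inf_{\varepsilon\text{-accurate samplers}}\ \sup_{V\in\mathcal V}\ \frac{E(\text{number of evaluations})}{N}.$$

The second measure is closer to classical scaling theory. A *trained Metropolis–Hastings algorithm* makes at most $T$ pilot evaluations, chooses an arbitrary kernel $Q$ from the results, and then runs the Metropolis–Hastings chain with proposal $Q$. Put $J(V)=E|X_1-X_0|^2$, where the chain is stationary and the expectation includes the pilot. Define

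$$J_d(T)=\sup_{\text{trained algorithms}}\ \inf_{V\in\mathcal V}J(V).$$

This quantity limits the integrated autocorrelation times $\tau_i$ of the coordinates. For a reversible chain with lag-one autocorrelation $\rho_i$, the spectral theorem and Jensen's inequality give $1+\tau_i\ge2/(1-\rho_i)$. Each coordinate has variance at least $1/K$, so a second use of Jensen's inequality gives

$$\frac1d\sum_{i=1}^dE(1+\tau_i)\ \ge\ \frac{4d}{K\,J(V)}.\tag{3}$$

### 1.3 Goal and Earlier Work

Our goal is to find how both measures depend on the dimension and on the amount of learning.

For RWM itself much is known. Yang, Roberts and Rosenthal (2020) extended optimal scaling beyond product targets. Andrieu, Lee, Power and Wang (2024) proved that RWM has spectral gap of order $1/d$ throughout the class (1).

The lower bounds known to us are of two kinds. Some concern particular algorithms [Chewi et al. (2021); Lee, Shen and Tian (2021a)]. Others concern all algorithms, usually with access to gradients, but only a single draw [Chewi et al. (2023); Zhou and Suzuki (2026)]. As Section 1.1 shows, the cost of the first draw need not resemble the cost per draw in a long run. We are not aware of earlier matching bounds for the latter in high dimensions.

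### 1.4 Outline

Section 2 treats arbitrary samplers. It also describes a target that is hard to learn and an algorithm that learns nearly as fast as possible. Section 3 treats trained Metropolis–Hastings algorithms, which obey a different law. Section 4 gives examples, and Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2. ARBITRARY GRADIENT-FREE SAMPLERS

We measure the length $n$ of a run by

$$\lambda(n)=1+\frac{\log n}{\log d}.$$

Runs of polynomial length are those for which $\lambda$ stays bounded.

**THEOREM 1.** *For the class* (1)*, let $N\ge1$, $0<\varepsilon\le1/10$ and $\lambda=\lambda(N)$. Then*

$$\frac{c\,d}{\lambda^2\log(2\lambda)}-1\ \le\ \mathrm{cost}_d(N,\varepsilon)\ \le\ C\log^7(d/\varepsilon)\left(1+\frac d{\lambda^2}\right).\tag{4}$$

*The lower bound remains valid if a partial derivative of $V$ may be requested at the price of one evaluation. The upper bound is attained by a pilot run of at most $N$ evaluations, followed by draws that are i.i.d. given the pilot.*

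So learning does reduce the cost per draw, but only by about the square of the logarithm of the run length. The lower bound holds for every $K>1$. It is therefore not caused by unequal scales, multimodality or a phase transition.

### 2.1 A Target That Is Hard to Learn

Let $p\ge3$ be odd, and let $G\in(\mathbf R^d)^{\otimes p}$ have i.i.d. standard normal entries. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Set

$$\psi(x)=\chi\Big(\frac{|x|}{\sqrt d}\Big)\Big(\frac{x}{|x|}\Big)^{\otimes p},\qquad U(x)=\sqrt v\,\langle G,\psi(x)\rangle,\qquad V(x)=\frac{|x|^2}2+U(x).\tag{5}$$

The angular part is the spherical $p$-spin model [Crisanti and Sommers (1992)] at high temperature.

Condition (1) permits $v$ of order $d/(p^2\log p)$. A typical draw from $\pi$ has $U\approx-v$, which is $\sqrt v$ standard deviations below zero. When $p$ is a large multiple of $\lambda(N)$, the vectors $\psi(X_j)$ of $N$ independent draws are almost orthogonal. The sampler must therefore find a direction in which $G$ has a component of order $\sqrt{Nv}$. With $M$ evaluations it can find a component only of order $\sqrt M$.

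### 2.2 An Algorithm Attaining the Bound

Write $\pi_{V,t}=\pi_V*N(0,tI)$, and take $t$ of order $1/\lambda$ up to logarithms.

1. Use a pilot of RWM runs to select $W\in\mathcal V$ such that $\pi_{W,t}$ is close to $\pi_{V,t}$. The unsmoothed laws need not be close.
2. For each output, draw $Y\sim\pi_{W,2t}$. This requires no evaluation of $V$.
3. Draw $X$ from the density proportional to $\exp\{-V(x)-|x-Y|^2/(4t)\}$.

The density in step 3 is nearly normal, and $W$ locates its center well enough that about $t^{-2}$ coordinates can be updated at once. The step therefore costs about $t^2d$ evaluations.

Step 3 uses the conditional distribution from the proximal sampler of Lee, Shen and Tian (2021b). To analyze step 1, we show that the heat-flow transport of Kim and Milman (2012), stopped at the smoothed law, is close to a polynomial of degree about $1/t$. Low-degree approximation as a route to learning goes back at least to Klivans, O'Donnell and Servedio (2008) in the Gaussian setting. Gatmiry, Kelner and Lee (2024) applied it to the scores of smoothed mixtures.

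## 3. METROPOLIS–HASTINGS WITH A TRAINED PROPOSAL

We now require the information from the pilot to be used in the traditional way, through the choice of a proposal kernel.

**THEOREM 2.** *For the class* (1)*, let $d\ge C$, $T\ge1$ and $\lambda=\lambda(T)$.*

(i) *If $\lambda\le c\sqrt d/\log d$, then $J_d(T)\le C\lambda\log(2\lambda)$. This remains true if the pilot may request partial derivatives, each counted as one evaluation.*

(ii) *If $\lambda\le\sqrt d$, then $J_d(T)\ge c\max\{1,\lambda/\log^2d\}$.*

(iii) *If $\lambda\ge C\sqrt d\log^2d$, then $J_d(T)\ge cd$.*

In the range of part (i), inequality (3) shows that every trained algorithm has a target on which the average of $E(1+\tau_i)$ is at least $cd/\{\lambda\log(2\lambda)\}$. No restriction is placed on the proposal. It may be heavy-tailed or position-dependent, or it may come from a neural network or a long run on a surrogate.

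Part (ii) is attained by a Langevin proposal that uses the gradient of the learned potential $W$. Part (iii) is attained by proposing independently from $\pi_W$.

**REMARK.** A full gradient counts as $d$ evaluations. Allowing every pilot query to return a gradient therefore increases $\lambda$ by at most $2$, and does not change the order of the bound in (i).

## 4. EXAMPLES

### 4.1 Runs of Polynomial Length

Let $N,T\le d^A$ with $A$ fixed. By Theorem 1, every $1/10$-accurate sampler needs at least $c_Ad-1$ evaluations per draw on some target, where $c_A>0$ depends on $A$ and $K$. Independent RWM runs need $O(d\log d)$. By Theorem 2, $J_d(T)$ is bounded, so no trained proposal improves on the worst-case mean squared jump of RWM by more than a constant factor.

### 4.2 Much Longer Runs

Let $N=T=\lceil\exp(d^a)\rceil$ with $a>0$ fixed, and fix $\varepsilon\le1/10$. The theorems give the following orders.

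| | $0<a<1/2$ | $a>1/2$ |
|---|---|---|
| Any sampler: $1+\mathrm{cost}_d(N,\varepsilon)$ | $d^{1-2a+o(1)}$ | $d^{o(1)}$ |
| Trained Metropolis–Hastings: $d/J_d(T)$ | $d^{1-a+o(1)}$ | $O(1)$ |

The first exponent decreases continuously to zero. The second decreases to $1/2$ and then jumps to zero.

### 4.3 Sampling from a Trained Model Alone

Suppose that $T$ evaluations are used to train a model whose expected total variation error is at most $1/10$ for every $V\in\mathcal V$. Drawing $N=T$ times from the model shows that $\mathrm{cost}_d(T,1/10)\le1$. For large $d$, Theorem 1 then forces

$$T\ge\exp\big(c\sqrt{d\log d}\big).$$

Conversely, (14) below shows that $T=\exp(C\sqrt d\log^3d)$ suffices. The exponent $1/2$ also arises in the learning of convex sets [Klivans, O'Donnell and Servedio (2008)].

## 5. DISCUSSION

The two factors in the classical cost $bd$ are of different kinds. The factor $b$ reflects ignorance of a covariance matrix, which a pilot can estimate. In the worst case over (1), the factor $d$ survives every polynomial amount of learning. A gradient-free method that scales better must exploit structure beyond smoothness and strong log-concavity, such as sparse dependence or approximate normality.

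The results have several limits. The learning procedure is economical in evaluations only: it searches a very large finite family and is not offered as a practical method. The draws in Theorem 1 are approximate in the sense of (2), and that theorem does not address the estimation of one particular integral. Parts (ii) and (iii) of Theorem 2 concern mean squared jumps and not spectral gaps. We have not optimized the logarithmic factors or the dependence on $K$. Finally, we do not determine the value of learning for algorithms that receive a full gradient at unit cost in every iteration.

## APPENDIX A: PROOFS OF THE LIMITS ON LEARNING

Let $\gamma$ denote the standard normal distribution on $\mathbf R^d$, and $\Phi$ the standard normal distribution function. We use the following standard facts about a density proportional to $e^{-g}$ with $\nabla^2g\succeq\sigma^{-2}I$:

- it satisfies the Poincaré inequality with constant $\sigma^2$;
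- Lipschitz functions obey the corresponding Gaussian concentration inequality;
- the mean squared distance from its mode is at most $\sigma^2d$.

### A.1 The Random Target

Given $n\ge1$, let $p$ be the least odd integer with $p\ge40\lambda(n)$. Define $V$ by (5), with

$$v=\frac{c_0d}{p^2\log p}.$$

Here $c_0=c_0(K)\le1$ is small. We assume $v\ge v_0$ for a large constant $v_0$, which implies that $d$ is large and $p\le\sqrt d$. Put $S=\{\sqrt d/2\le|x|\le2\sqrt d\}$ and $Z=\int e^{-U}d\gamma$.

**LEMMA 1.** *There is an event $\Omega$, determined by $G$ and of probability at least $0.98$, on which $V\in\mathcal V$ and $Z\ge e^{v/2}/2$. Moreover,*

$$E[1_\Omega\,\pi(S^c)]\le d^{-3},\qquad E[1_\Omega\,\pi(U>-3v/4)]\le0.005,\tag{6}$$

$$E\Big[1_\Omega\iint|\langle\psi(x),\psi(y)\rangle|\,\pi(dx)\pi(dy)\Big]\le5(nd)^{-10}.\tag{7}$$

**PROOF.** We first bound the Hessian. If $\omega(s)$ is a curve of unit vectors, then $\omega'\perp\omega$. Tensor products with $\omega'$ in different sets of positions are therefore orthogonal, which gives

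$$|(\omega^{\otimes p})'|=\sqrt p\,|\omega'|,\qquad |(\omega^{\otimes p})''|\le p|\omega''|+\sqrt2\,p|\omega'|^2.$$

Hence $|\partial_\theta^2\psi(x)|\le Cp/d$ for all $x$ and all unit vectors $\theta$.

By homogeneity, the supremum of $|\langle G,\partial_\theta^2\psi(x)\rangle|$ may be restricted to $x=\sqrt d\,u$ with $|u|\le1$. On this set, the map $(u,\theta)\mapsto(\partial_\theta^2\psi)(\sqrt d\,u)$ is $Cp^3/d$-Lipschitz, by the product rule. For $0<\eta\le1$, its image is therefore covered by $(Cp^2/\eta)^{2d}$ balls of radius $\eta p/d$. Dudley's entropy bound gives

$$E\sup_x\|\nabla^2U(x)\|\le C\sqrt v\,\frac pd\sqrt{d\log p}=C\sqrt{c_0}.$$

For small $c_0$, the supremum is at most $1-1/K$ with probability at least $0.99$. Since $U$ vanishes near the origin, $V$ then belongs to $\mathcal V$.

Next, let $\zeta$ be the inner product of two independent uniform unit vectors. Since $E\zeta^{2j}\le(2j-1)!!/d^j$, we have

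$$Ee^{s\zeta^2}\le(1-2s/d)^{-1/2}\quad(0\le s<d/2),\qquad E\zeta^{2p}\le(p/d)^p\le d^{-p/2}.$$

The variable $Z_S=\int_Se^{-U}d\gamma$ has mean $\gamma(S)e^{v/2}$, and

$$\frac{EZ_S^2}{(EZ_S)^2}=Ee^{v\zeta^p}\le(1-2c_0)^{-1/2}.$$

Also $\gamma(S^c)\le e^{-cd}$. Chebyshev's inequality now gives $Z\ge Z_S\ge e^{v/2}/2$ with probability at least $0.99$. Let $\Omega$ be the event that this bound on $Z$ holds and $V\in\mathcal V$.

On $\Omega$ we have $\pi(dx)\le2e^{-U(x)-v/2}\gamma(dx)$. The factor $e^{-U(x)-v/2}$ has mean at most one. For $x\in S$, weighting by this factor gives $U(x)$ the law $N(-v,v)$. The two expectations in (6) are therefore at most $2\gamma(S^c)$ and $2\gamma(S^c)+2\Phi(-\sqrt v/4)$, respectively.

In the same way, the left side of (7) is at most

$$4E\big[|\zeta|^pe^{v\zeta^2}\big]\le5d^{-p/4}\le5(nd)^{-10},$$

by the Cauchy–Schwarz inequality and the identity $d^{\lambda(n)}=nd$. ∎

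Each value or partial derivative of $V$ reveals one linear functional of $G$. The next fact is standard in information-based complexity [Traub, Wasilkowski and Woźniakowski (1988)].

**LEMMA 2.** *Suppose that a procedure observes at most $M$ adaptively chosen linear functionals of $G$. Let $\mathcal F$ be generated by its random seed and its observations, and let $\Pi$ be the orthogonal projection onto the span of the functionals. Then, given $\mathcal F$, we have $G\sim N(\Pi G,I-\Pi)$. Also $E|\Pi G|^2\le M$.*

**PROOF.** Orthonormalize the functionals as they arrive, discarding redundant ones. Each new unit vector is determined by the past and is orthogonal to its predecessors. By induction, its inner product with $G$ is standard normal given the past, and the unobserved component of $G$ remains standard normal on the orthogonal complement. ∎

### A.2 The Lower Bound in Theorem 1

Take $n=N$, so that $v\ge cd/\{\lambda^2\log(2\lambda)\}$. If $v<v_0$, the bound is trivial once the constant in (4) is small enough. Assume $v\ge v_0$.

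Consider an $\varepsilon$-accurate sampler that makes at most $M$ evaluations in expectation for each $V\in\mathcal V$. Run it on the random potential (5). If it attempts more than $100M$ evaluations, stop it and return zeros. Denote the resulting outputs by $\tilde X_j$, and define $\mathcal F$ and $\Pi$ for this stopped run.

Put $m(x)=\sqrt v\langle\Pi G,\psi(x)\rangle$. Given $\mathcal F$, the difference $U(\tilde X_j)-m(\tilde X_j)$ is centered normal with variance at most $v$. Thus

$$P\{m(\tilde X_j)>U(\tilde X_j)+v/4\}\le\Phi(-\sqrt v/4)\le0.005.\tag{8}$$

For each realization of $G$ in $\Omega$, couple the unstopped outputs with i.i.d. draws $X_j'\sim\pi$, using a maximal coupling of $\mathcal L(X_j\mid X_1,\dots,X_{j-1})$ and $\pi$ at step $j$. By (2), $P(X_j\ne X_j'\mid G)\le\varepsilon$. The coupling can be realized on an extension of the probability space, so the joint law of $G$ and the run is unchanged.

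Call $j$ *good* if $\tilde X_j=X_j'$ and $m(\tilde X_j)\le-v/2$. On $\Omega$, the run is stopped with conditional probability at most $0.01$. By (6) and (8),

$$P(\Omega,\ j\text{ is not good})\le0.01+0.1+0.005+0.005=0.12.$$

The probability that $\Omega$ occurs with fewer than $N/2$ good indices is therefore at most $0.24$.

On $\Omega$, let $B=\sum_{j,l}|\langle\psi(X_j'),\psi(X_l')\rangle|$. By (7), $E[1_\Omega B]\le2N$. By Markov's inequality and Lemma 2, each of the events $\Omega\cap\{B>20N\}$ and $\{|\Pi G|^2>1000M\}$ has probability at most $0.1$.

With positive probability, $\Omega$ occurs and none of these three exceptional events does. Then

$$\frac{Nv}4\le\Big|\sum_{j\text{ good}}m(X_j')\Big|\le\sqrt v\,|\Pi G|\sqrt B\le\sqrt{20000\,vMN}.$$

Hence $M/N\ge cv$, as required. ∎

### A.3 Proof of Theorem 2(i)

Take $n=T$. The hypothesis on $\lambda$ ensures that $v\ge\max\{v_0,32\log d\}$. Let $\mathcal F$ and $\Pi$ refer to the pilot, so that $Q$ is $\mathcal F$-measurable.

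The stationary flow of accepted moves is the minimum of two measures,

$$F(dx,dy)=\pi(dx)Q(x,dy)\wedge\pi(dy)Q(y,dx).$$

Both of its marginals are at most $\pi$. It suffices to show that

$$E\Big[1_\Omega\int|x-y|^2\,dF\Big]\le Cp\log p,\tag{9}$$

because some $V\in\mathcal V$ then has $J(V)\le Cp\log p$.

*A bound on the accepted flow.* Put $w(x)=E[e^{-U(x)}\mid\mathcal F]$ and

$$\tau^2(x,y)=\mathrm{Var}\{U(x)-U(y)\mid\mathcal F\}=v\,|(I-\Pi)(\psi(x)-\psi(y))|^2.$$

Conditional normality gives

$$E\big[e^{-(U(x)+U(y))/2}\mid\mathcal F\big]=\sqrt{w(x)w(y)}\;e^{-\tau^2(x,y)/8}.$$

Let $a_1$ and $a_2$ be the densities of $\gamma(dx)Q(x,dy)$ and $\gamma(dy)Q(y,dx)$ with respect to their sum. The measure $ZF$ has density at most $\sqrt{a_1a_2}\,e^{-(U(x)+U(y))/2}$. The conditional expectation of this density is at most $\frac12\{a_1w(x)+a_2w(y)\}e^{-\tau^2/8}$. Hence, for every $\mathcal F$-measurable function $h(x,y)\ge0$,

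$$E\Big[Z\int h\,dF\ \Big|\ \mathcal F\Big]\le\sup_{x,y}\big(he^{-\tau^2/8}\big)\,E[Z\mid\mathcal F].\tag{10}$$

*The pilot reveals little at typical points.* Let $D=\{x\in S:|\Pi\psi(x)|\le1/d\}$ and $\Sigma=\int\psi\psi^{\mathsf T}d\pi$. Since $\Pi$ has rank at most $T$,

$$\int|\Pi\psi|^2d\pi\le T\|\Sigma\|_{\rm HS},\qquad \|\Sigma\|_{\rm HS}^2\le\iint|\langle\psi(x),\psi(y)\rangle|\,\pi(dx)\pi(dy).$$

By (6), (7) and Markov's inequality, $E[1_\Omega\pi(D^c)]\le4d^{-3}$. On $\Omega$ we have $\int|x|^4d\pi\le Cd^2$. By the Cauchy–Schwarz inequality, pairs outside $D\times D$ therefore contribute at most $C$ to (9).

*Moves between typical points.* Let $\delta=\big|x/|x|-y/|y|\big|$. On $D\times D$,

$$|x-y|^2\le(|x|-|y|)^2+4d\delta^2.$$

On $\Omega$, the first term integrates to at most $4\,\mathrm{Var}_\pi|X|\le4K$. Since $p$ is odd,

$$|\psi(x)-\psi(y)|^2=2\{1-(1-\delta^2/2)^p\}\ge\tfrac23\min\{1,p\delta^2\}.$$

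Applying $I-\Pi$ changes this vector by at most $2/d$. Hence $\tau^2\ge\frac v4\min\{1,p\delta^2\}$ whenever $\delta\ge10/d$. For $h=4d\delta^2\,1_{D\times D}$, it follows that

$$\sup\big(he^{-\tau^2/8}\big)\le\frac{400}d+\frac{Cd}{vp}+16de^{-v/32}\le Cp\log p.$$

Now use (10), together with $EZ\le e^{v/2}$ and $1_\Omega\le2e^{-v/2}Z$. This proves (9). ∎

## APPENDIX B: PROOFS THAT THE BOUNDS ARE ATTAINED

We use three results from the literature.

**(F1)** [Andrieu, Lee, Power and Wang (2024).] Let $V\in\mathcal V$ and $0<\delta\le1/2$. RWM with proposal variance $1/(Kd)$, started from $N(0,K^{-1}I)$, is within $\delta$ of $\pi_V$ in total variation after $Cd\log(d/\delta)$ iterations.

**(F2)** [Yatracos (1985); Devroye and Lugosi (2001, Chapter 6).] Given a finite family $\mathcal N$ of densities and $n$ i.i.d. draws from a density $\mu$, one can select $\hat\mu\in\mathcal N$ with

$$E\|\hat\mu-\mu\|_{\rm TV}\le3\min_{\nu\in\mathcal N}\|\nu-\mu\|_{\rm TV}+C\sqrt{\log(2|\mathcal N|)/n}.$$

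**(F3)** [Ascolani, Lavenant and Zanella (2024).] Let $\mu\propto e^{-g}$ with $I\preceq\nabla^2g\preceq\kappa I$, and divide the coordinates into $M$ blocks. One step of the Gibbs sampler that updates a uniformly chosen block multiplies relative entropy with respect to $\mu$ by at most $1-1/(\kappa M)$.

### B.1 A Smooth Transport Map

For a $k$-linear map into $\mathbf R^d$, let $\|\cdot\|$ denote its operator norm as a linear map on the Euclidean space $(\mathbf R^d)^{\otimes k}$. This norm is submultiplicative under compositions and tensor products. It also dominates the Hilbert–Schmidt norm of each output coordinate.

**LEMMA 3.** *Let $V\in\mathcal V$, and let $X\sim\pi_V$ and $\xi\sim\gamma$ be independent. For every $R>0$ there is a smooth map $u_R$ such that $u_R(\xi)$ has the law of $RX+\xi$, and*

$$\sup_z\|\nabla^ku_R(z)\|\le k!\,\big(5\sqrt{1+KR^2}\big)^k\qquad(k\ge1).$$

**PROOF.** We begin with a bound on the derivatives of a tilted mean. Related cumulant estimates occur in recent work on the Kannan–Lovász–Simonovits conjecture [Bizeul, Klartag and Lehec (2026); Li and Zadik (2026)]. The one needed here is elementary.

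Let $\mu$ be strongly log-concave, with Poincaré constant at most $\sigma^2$ and cumulant generating function $\Lambda$. For a symmetric tensor $B$ of order $k$, define

$$P_B(x)=\big\langle B,\nabla_h^k\,e^{h\cdot x-\Lambda(h)}\big|_{h=0}\big\rangle.$$

If $k\ge1$, then $E_\mu P_B=0$ and $\partial_iP_B=kP_{B_i}$, where $B_i$ is obtained by fixing one index of $B$ at $i$. Repeated use of the Poincaré inequality gives $E_\mu P_B^2\le\sigma^{2k}(k!)^2|B|^2$. Hence, for each unit vector $\theta$,

$$\big|\langle B,\nabla^k(\theta\cdot\nabla\Lambda)(0)\rangle\big|=|\mathrm{Cov}_\mu(\theta\cdot x,P_B)|\le k!\,\sigma^{k+1}|B|.\tag{11}$$

Now let $A_r(z)=E[X\mid rX+\xi=z]$. The conditional density is proportional to $\pi_V(x)\exp(rz\cdot x-r^2|x|^2/2)$, so its Poincaré constant is at most $\sigma_r^2=K/(1+Kr^2)$. Since $r\sigma_r\le1$, (11) gives

$$\|\nabla^kA_r\|/k!\le r^k\sigma_r^{k+1}\le r\sigma_r^2\qquad(k\ge1).\tag{12}$$

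In particular, $A_r$ is globally Lipschitz. Let $u_r$ be the flow defined by $\partial_ru_r=A_r(u_r)$ and $u_0(z)=z$. For test functions $g$,

$$\frac d{dr}Eg(rX+\xi)=E[(A_r\cdot\nabla g)(rX+\xi)].$$

By uniqueness for this continuity equation, $u_r(\xi)$ has the law of $rX+\xi$.

Fix $z$ and $k$. Put $\rho_0=1/(5\sqrt{1+KR^2})$ and

$$\rho(r)=\sum_{j=1}^k\|\nabla^ju_r(z)\|\,\rho_0^j/j!.$$

Composing Taylor expansions and using (12), we obtain

$$\rho(r)\le\rho_0+\int_0^rs\sigma_s^2\sum_{j=1}^k\rho(s)^j\,ds.$$

While $\rho\le1/2$, the sum is at most $\rho(1+2\rho)$. The solution of $y'=r\sigma_r^2\,y(1+2y)$ with $y(0)=\rho_0$ satisfies

$$\frac y{1+2y}\le\rho_0\sqrt{1+Kr^2}\le\frac15\qquad(r\le R),$$

so $y\le1/3$. By comparison, $\rho(R)\le1/3$. The term $j=k$ gives the result. ∎

### B.2 The Pilot Run

**LEMMA 4.** *Let $1/d\le t\le1$, $0<\eta\le1/2$ and $L=\log(d/\eta)$. There is a procedure that, for every $V\in\mathcal V$, makes at most $d^{C_*L^2/t}$ evaluations and returns $W\in\mathcal V$ with*

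$$E\|\pi_{V,t}-\pi_{W,t}\|_{\rm TV}\le\eta.$$

*Here $C_*$ depends only on $K$.*

**PROOF.** Let $u^V$ be the map of Lemma 3 with $R=\sqrt{2/t}$. If $\xi$ and $\xi'$ are independent standard normal vectors, then $\sqrt{t/2}\,\{u^V(\xi)+\xi'\}\sim\pi_{V,t}$. Conditioning on $\xi$ gives

$$\|\pi_{V,t}-\pi_{W,t}\|_{\rm TV}\le\|u^V-u^W\|_{L^2(\gamma)}.\tag{13}$$

Let $f$ be a coordinate of $u^V$, and let $f_j$ be its Hermite component of degree $j$. By Lemma 3,

$$\sum_jj(j-1)\cdots(j-k+1)\,\|f_j\|_{L^2(\gamma)}^2=E\|\nabla^kf(\xi)\|_{\rm HS}^2\le(Ck^2/t)^k.$$

Take $k=\lceil2\log(20d/\eta)\rceil$ and $r=\lceil C'k^2/t\rceil$, with $C'$ large. For $j>r$, the weight on the left is at least $(r/2)^k$. Thus $\sum_{j>r}\|f_j\|^2\le e^{-k}$, and $u^V$ is within $\eta/20$ of its truncation at degree $r$.

The truncations lie in a fixed subspace of dimension at most $(d+1)^{r+1}$. Their norms are at most $(R^2Kd+d)^{1/2}\le Cd$. Partition this ball into cells of diameter at most $\eta/20$, and keep one potential for each occupied cell. By the usual volume bound, we obtain $\mathcal N\subset\mathcal V$ with

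$$\log|\mathcal N|\le CL(d+1)^{r+1}.$$

By (13), every $\pi_{V,t}$ is within $3\eta/20$ of $\pi_{W,t}$ for some $W\in\mathcal N$.

Apply (F2) with $n=\lceil C\eta^{-2}\log(2|\mathcal N|)\rceil$. With exact draws from $\pi_{V,t}$, the expected error is at most $3\eta/4$. Produce the draws instead by adding $N(0,tI)$ noise to the endpoints of independent RWM runs, each of accuracy $\eta/(4n)$. This increases the error by at most $\eta/4$. By (F1), the number of evaluations is at most $Cnd\log(4dn/\eta)\le d^{C_*L^2/t}$. ∎

The next lemma shows that $W$ also approximates the gradient of $V$. Let $x_V(y)$ be the minimizer of $V(x)+|x-y|^2/(4t)$, so that $x_V=y-2t\nabla V(x_V)$.

**LEMMA 5.** *Let $V,W\in\mathcal V$ and $d^{-1/2}\le t\le1$. Put $\eta_W=\|\pi_{V,t}-\pi_{W,t}\|_{\rm TV}$, and let $Y\sim\pi_{V,2t}$. With probability at least $1-4\eta_W$,*

$$|\nabla V-\nabla W|\le C\sqrt{td}\quad\text{at both }x_V(Y)\text{ and }x_W(Y).$$

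**PROOF.** Write $Y=Y'+\sqrt t\,\xi$ with $Y'\sim\pi_{V,t}$. The joint laws of $(Y',Y)$ under $V$ and under $W$ are at distance $\eta_W$. The two conditional laws of $Y'$ given $Y$ are therefore at mean distance at most $2\eta_W$. With probability at least $1-4\eta_W$, their distance is at most $1/2$.

Convolution preserves log-concavity, so both conditional laws have covariance at most $tI$. If their means are a distance $\Delta$ apart, Chebyshev's inequality shows that their total variation distance is at least $1-8t/\Delta^2$. On the event above, $\Delta\le4\sqrt t$.

The two means are $Y+tb_V(Y)$ and $Y+tb_W(Y)$, where $b_V=\nabla\log\pi_{V,2t}$. Hence

$$|b_V(Y)-b_W(Y)|\le4/\sqrt t\le4\sqrt{td}.$$

Next write $Y=X+\sqrt{2t}\,\xi$ with $X\sim\pi_V$. Then $b_V(y)=-E[\nabla V(X)\mid Y=y]$ and $E[|X-x_V(y)|^2\mid Y=y]\le2td$. Thus $|b_V+\nabla V(x_V)|\le K\sqrt{2td}$, and likewise for $W$. It follows that

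$$|\nabla V(x_V)-\nabla W(x_W)|\le C\sqrt{td}.$$

Finally, $|x_V-x_W|$ is $2t$ times the left side, and both gradients are $K$-Lipschitz. ∎

### B.3 Sampling a Nearly Normal Density

**LEMMA 6.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\eta\le1/2$ and $L=\log(d/\eta)$, and suppose that $L\le c_1d$ and $0<\beta\le c_1/L$. There is a procedure that makes at most $CL^3(1+\beta^2d)$ evaluations of a function $f$, and whose output is within $\eta$ of $\mu\propto e^{-f}\gamma$ in total variation whenever*

$$0\preceq\nabla^2f\preceq\beta I,\qquad|\nabla f(0)|\le\beta\sqrt d.$$

**PROOF.** Put $\ell=AL$, $\delta=e^{-\ell}$ and $m=\min\{d,\lfloor a_0/(\beta^2\ell)\rfloor\}$, where $A$ is a large and $a_0$ a small absolute constant. For small $c_1$ we have $\beta\le1$ and $\ell\le m$.

*An ideal chain.* Start from $N(0,I/3)$. At each step, choose a new uniformly random orthonormal basis and divide it into $M=\lceil d/m\rceil$ blocks of size at most $m$. Resample one uniformly chosen block from its conditional law under $\mu$.

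The potential $g(z)=|z|^2/2+f(z)$ has $I\preceq\nabla^2g\preceq2I$ and $|\nabla g(0)|\le\sqrt d$. Its quadratic upper and lower bounds show that the initial density is at most $e^{2d}$ times that of $\mu$. This bound persists along the chain. Since $\mu(|z|>5\sqrt d)\le e^{-9d/2}$, each state satisfies $|z|\le5\sqrt d$ except with probability at most $\delta$.

By convexity of relative entropy, (F3) applies to our mixture of Gibbs kernels, with $\kappa=2$. By Pinsker's inequality, the chain is within $\eta/2$ of $\mu$ after $n=\lceil2M\log(8d/\eta^2)\rceil$ steps.

*The conditional law.* Suppose that $|z|\le5\sqrt d$, so that $|\nabla f(z)|\le6\beta\sqrt d$. The chosen block spans a uniformly random subspace $H$, independent of $z$. The standard bound for random projections shows that, except with probability $2e^{-m}\le2\delta$,

$$|P_Hz|\le C\sqrt m,\qquad|P_H\nabla f(z)|\le C\beta\sqrt m.$$

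The required conditional law is proportional to $e^{-\varphi}\gamma_H$, where $\varphi(w)=f(z-P_Hz+w)$ and $\gamma_H$ is standard normal on $H$. On the ball $\{w\in H:|w|\le3\sqrt m\}$, we have $|\nabla\varphi|\le C\beta\sqrt m$.

Let $\tilde\varphi$ be the supremum of the tangent planes of $\varphi$ at points of this ball. Then $\tilde\varphi\le\varphi$, with equality on the ball, and $\tilde\varphi$ is $C\beta\sqrt m$-Lipschitz. Put $\bar\varphi=\int\tilde\varphi\,d\gamma_H$ and $B=\{|\varphi-\bar\varphi|\le1/2\}$. For small $a_0$, Gaussian concentration gives

$$\gamma_H(B^c)\le3\delta,\qquad\int e^{-2(\varphi-\bar\varphi)}d\gamma_H\le e.$$

By the Cauchy–Schwarz inequality, the conditional law gives $B^c$ mass at most $C\sqrt\delta$.

*Implementing a step.* Draw $w_0,\dots,w_{\lceil8\ell\rceil}$ independently from $\gamma_H$. For $j\ge1$, accept $w_j$ with probability $\min\{1,e^{\varphi(w_0)-\varphi(w_j)-1}\}$. Use the first accepted point, and stay put if there is none.

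Except with probability $C\ell\delta$, all these points lie in $B$. In that case the procedure is exact rejection sampling from the conditional law restricted to $B$, with acceptance probability at least $e^{-2}$. It then fails to accept with probability at most $\delta$.

The implemented and ideal chains can therefore be coupled to agree except with probability $Cn\sqrt\delta$. Since $n\le CdL$, this is at most $\eta/2$ when $A$ is large. The number of evaluations is at most $Cn\ell\le CL^3(1+\beta^2d)$. ∎

### B.4 The Upper Bound in Theorem 1

Put $\eta=\varepsilon/6$ and $L=\log(d/\eta)$. Let $C_2$ be large and $c_2$ small.

If $\lambda<C_2L^3$ or $L>c_2\sqrt d$, use independent RWM runs. By (F1), each costs at most $CdL$, which in either case is at most $CL^7(1+d/\lambda^2)$.

Otherwise, set $t=\max\{d^{-1/2},2C_*L^2/\lambda\}$ and use the algorithm of Section 2.2. By Lemma 4, the pilot costs at most $d^{\lambda/2}\le N$.

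In step 3, substitute $x=x_W(Y)+\sqrt{2t}\,z$. The required law of $z$ is proportional to $e^{-f}\gamma$, where

$$f(z)=V(x_W+\sqrt{2t}\,z)-\sqrt{2t}\,\nabla W(x_W)\cdot z.$$

One evaluation of $f$ costs one evaluation of $V$. We have $0\preceq\nabla^2f\preceq2KtI$, and on the event of Lemma 5 we also have $|\nabla f(0)|\le Ct\sqrt d$. Apply Lemma 6 with $\beta=Ct$; its conditions on $L$ and $\beta$ hold by the choice of $C_2$ and $c_2$. The cost per draw, including the pilot, is at most

$$1+CL^3(1+t^2d)\le CL^7(1+d/\lambda^2).$$

If $Y$ had law $\pi_{V,2t}$ and step 3 were exact, the output would have law $\pi_V$. Given $W$, the use of $\pi_{W,2t}$ contributes an error of at most $\eta_W$. The exceptional event in Lemma 5 contributes at most $4\eta_W$, and Lemma 6 contributes at most $\eta$. The expected total is at most $6\eta=\varepsilon$.

The outputs are i.i.d. given $W$, so convexity of total variation gives (2). ∎

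### B.5 Proof of Theorem 2(ii) and (iii)

*Part* (ii). Put $t=\min\{1,C\log^2d/\lambda\}$, and note that $t\ge d^{-1/2}$. We first find $W$ such that

$$P\big\{|\nabla V(X)-\nabla W(X)|\le C\sqrt{td}\big\}\ge0.99,$$

where $X\sim\pi_V$ is independent of the pilot.

If $t=1$, take $W(x)=|x|^2/2$ and use $E|X|^2\le Kd$. If $t<1$, Lemma 4 with $\eta=10^{-3}$ is within the budget $T$. Set $Y=X+\sqrt{2t}\,\xi$. The claim then follows from Lemma 5, the bound $E|X-x_V(Y)|^2\le2td$ and Markov's inequality.

Use the proposal $Q_W(x,\cdot)=N(x-h\nabla W(x),2hI)$, where $h=c_3/(td)$ and $c_3$ is small. Following Chewi et al. (2021), we compare it with the reversible time-$h$ kernel $P_h$ of the diffusion $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dB_s$. Write $\pi\otimes Q$ for the measure $\pi(dx)Q(x,dy)$.

In stationarity, reversibility gives $E|X_s-X_0|^2\le2sd$. By Girsanov's theorem,

$$\mathrm{KL}(\pi\otimes P_h\,\|\,\pi\otimes Q_V)\le\frac14\int_0^hE|\nabla V(X_s)-\nabla V(X_0)|^2\,ds\le\frac{K^2h^2d}4\le\frac{K^2c_3^2}4.$$

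Also $\|Q_V(x,\cdot)-Q_W(x,\cdot)\|_{\rm TV}\le\sqrt h\,|\nabla V(x)-\nabla W(x)|$. For small $c_3$, we conclude that

$$E\|\pi\otimes Q_W-\pi\otimes P_h\|_{\rm TV}\le0.05.$$

The rejection rate is the total variation distance between $\pi\otimes Q_W$ and its transpose. Since $\pi\otimes P_h$ is symmetric, the mean rejection rate is at most $0.1$. From any state, the proposed squared jump exceeds $chd$ with probability at least $1/2$. Hence $J(V)\ge chd\ge c/t$, which proves (ii).

*Part* (iii). Integration by parts gives $E_\pi|\nabla V|^2=E_\pi\Delta V\le Kd$, and

$$E_\pi(|\nabla V|^2-\Delta V)^2=E_\pi\|\nabla^2V\|_{\rm HS}^2+E_\pi[\nabla V^{\mathsf T}\nabla^2V\,\nabla V]\le2K^2d.$$

Thus $\|\Delta\pi\|_{L^1}\le K\sqrt{2d}$. The heat equation then gives $\|\pi_{V,t}-\pi_V\|_{\rm TV}\le Kt\sqrt d$ for every $V\in\mathcal V$.

Apply Lemma 4 with $t=1/(40K\sqrt d)$ and $\eta=1/20$. Using at most $\exp(C\sqrt d\log^3d)\le T$ evaluations, we obtain $W$ with

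$$E\|\pi_V-\pi_W\|_{\rm TV}\le1/10.\tag{14}$$

Propose independently from $\pi_W$. The accepted flow dominates $\nu\otimes\nu$, where $\nu=\pi_V\wedge\pi_W$. The density $\pi_V$ is at most $C^d$, so a volume bound shows that $|x-y|^2\ge cd$ with probability at least $3/4$ under $\pi_V\otimes\pi_V$. Therefore

$$J(V)\ge cd\,\big(\tfrac34-2E\|\pi_V-\pi_W\|_{\rm TV}\big)\ge cd/2.\qquad∎$$
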